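\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\GG}{\mathbb G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\dist}{\mathrm{d_H}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\GE}{\mathrm{GE}}
\newcommand{\KL}{\mathrm{KL}}

\title{The worst-case price of privacy for robust sub-Gaussian estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A median with positive density around it can be estimated privately with a sub-Gaussian error plus a term of smaller order. A heavy-tailed mean cannot. Avella-Medina and Brunel suggested that robustness explains the difference, and asked about other robust statistics. We determine how far such an extension can go. We consider all real parameters that have a non-private estimator with sub-Gaussian deviations and a bias linear in the contamination level, and we study the worst-case error of $(\varepsilon,\delta)$-differentially private estimators at confidence $1-e^{-\ell}$. For gross-error contamination it is of order $\sqrt{\ell/(\varepsilon n)}$, so robustness gains nothing. For contamination in total variation it is of order $\sqrt{\ell/n}+(\ell/\varepsilon)^{1/4}/\sqrt n$ when $\varepsilon\geq \ell/\sqrt n$. For smaller $\varepsilon$ we find it up to the square root of a logarithm. These statements assume $\varepsilon\le1$, $\ell\geq\log 30$, $0<\delta\leq\varepsilon e^{-\ell}$ and $n\gtrsim\log(1/\delta)/\varepsilon$. The lower bounds use models built for the purpose, and the upper bounds use an estimator that is not computationally efficient.

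\medskip\noindent\textbf{Keywords:} Differential privacy, robust statistics, sub-Gaussian estimators, minimax lower bounds.
\end{abstract}

\section{Introduction}

Differential privacy \cite{DMNS} and robustness \cite{HR} both limit the effect that a small part of the data can have on an estimate. Dwork and Lei \cite{DL} made this resemblance into a method for designing private algorithms. It is now known, in several forms, that accurate private estimators must be robust \cite{DL,CH,GH}. Conversely, an estimator that tolerates changes made \emph{after the sample has been seen} can be made private by a general transformation \cite{AUZ,HKMN}.

Much of classical robust statistics asks for less. The distribution is perturbed first, and an iid sample is then drawn from it. In this paper we find what this classical kind of robustness guarantees about the deviations of private estimators.

\subsection{Motivation}

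Suppose that the data have a density of at least $L$ within distance $r$ of their median. Avella-Medina and Brunel \cite{AB} showed that the median can then be estimated privately, with probability $1-\alpha$, within
\begin{equation}\label{eq:AB}
\frac CL\sqrt{\frac{\log(1/\alpha)}{n}}+o(n^{-1/2}),
\end{equation}
where the constant $C$ does not depend on the privacy level $\varepsilon$. The remainder was later improved \cite{BA,AD,TVZ}. No such bound holds for a mean with bounded variance, where the private error at fixed confidence is of order $1/\sqrt{\varepsilon n}$ \cite{BD,KSU}. In their conclusion, the authors of \cite{AB} suggest that \eqref{eq:AB} may be reserved for statistics that are robust in the sense of \cite{HR}, and they propose to extend it to other such statistics.

Consider therefore an arbitrary parameter that has the two non-private guarantees of the median: sub-Gaussian deviations, and a bias proportional to the amount of contamination. Does it satisfy \eqref{eq:AB}? If not, how large can its private error be?

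The known general results leave this open. Subsample-and-aggregate \cite{NRS,Smith} loses a factor $\varepsilon^{-1/2}$ in the worst case and makes no use of robustness. We know of no better bound in this generality. The transformations in \cite{AUZ,HKMN} need robustness to sample-dependent changes. Blanc and Valiant \cite{BV}, answering a question of \cite{BLMT}, obtain such robustness from the classical kind by subsampling. However, their subsamples have size at most of order $n^{1/4}$, which does not preserve the rate $n^{-1/2}$. Separations between the two kinds of robustness are given in \cite{CHLLN,BV,LBK} for testing, support size estimation and distribution learning.

\subsection{Our contributions}

Write $\ell=\log(1/\alpha)$. The precise conditions for the following statements are in Theorems \ref{thm:lower} and \ref{thm:upper} and Corollary \ref{cor}.

\begin{itemize}
\item We show that \eqref{eq:AB} does not extend to all robust parameters when $\delta\le\varepsilon\alpha$. There is a model, robust to gross errors, whose private error is at least of order $\sqrt{\ell/(\varepsilon n)}$. There is another, robust in total variation, whose private error is at least of order $(\ell/\varepsilon)^{1/4}/\sqrt n$. The models do not depend on $n,\varepsilon,\delta$ or $\alpha$.

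\item We show that both exponents are optimal. The main work is in the total variation case, where we improve the general loss from $\varepsilon^{-1/2}$ to $\varepsilon^{-1/4}$ for $\varepsilon\ge\ell/\sqrt n$, with no smoothness assumption on the parameter or on its estimator. The key step, Theorem \ref{thm:del}, says that a robust estimator run on subsamples of size $n/\sqrt k$ withstands $k$ deletions chosen after seeing the data. This holds although a typical subsample meets about $\sqrt k$ of the deleted points, and it requires robustness only at the level $k^{5/4}/n$.
\end{itemize}

\section{Preliminaries}

\subsection{Definitions}

Let $\dist$ be the Hamming distance on $\R^n$. For $K\subseteq\{1,\dots,n\}$, let $x_{-K}$ be the vector $x$ with the coordinates in $K$ removed. For $a\in(0,\infty]$, let $[u]_a=\max(-a,\min(u,a))$.

A randomized estimator $\tilde\theta$ takes values in $\R\cup\{\perp\}$, where $\perp$ is a refusal to answer and counts as an infinite error. It is $(\varepsilon,\delta)$-differentially private if $\PP[\tilde\theta(x)\in B]\leq e^\varepsilon\PP[\tilde\theta(x')\in B]+\delta$ for all Borel sets $B$ whenever $\dist(x,x')\leq1$.

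A \emph{model} is a set $\cP$ of distributions on $\R$ together with a map $\theta:\cP\to\R$. Its private error $R_n(\cP)$ is the infimum of all $t$ for which some $(\varepsilon,\delta)$-differentially private $\tilde\theta$ satisfies
$$\PP_{X\sim P^n}\big[|\tilde\theta(X)-\theta(P)|>t\big]\leq\alpha\qquad\text{for all }P\in\cP .$$
Unless stated otherwise,
$$0<\varepsilon\leq1,\qquad 0<\alpha\leq1/30,\qquad \ell=\log(1/\alpha),\qquad k=\ell/\varepsilon .$$

We use the gross-error and total variation neighborhoods of \cite{HR}:
$$\mathcal N^{\GE}_\eta(P)=\{(1-\eta)P+\eta H: H\text{ a distribution}\},\qquad \mathcal N^{\TV}_\eta(P)=\{Q:\TV(P,Q)\leq\eta\}.$$
We fix $L,r>0$ with $Lr\leq1/20$. This is only a normalization, since decreasing $r$ weakens the next definition.

\begin{definition}\label{def:robust}
Let $\star\in\{\GE,\TV\}$. A model is \emph{$\star$-robust} if there are Borel maps $\hat\theta_n:\R^n\to\R$ such that, for all $n\geq1$, $\beta\in(0,1)$ and $\eta\geq0$ with
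$$t:=\frac1L\bigg(\sqrt{\frac{\log(2/\beta)}n}+\eta\bigg)\leq r,$$
we have $Q^n[|\hat\theta_n-\theta(P)|>t]\leq\beta$ for all $P\in\cP$ and all $Q\in\mathcal N^\star_\eta(P)$.
\end{definition}

Every TV-robust model is GE-robust.

\begin{example}\label{ex}
The following models are TV-robust, by Hoeffding's inequality.
\begin{enumerate}
\item The model of \cite{AB}, where $\theta$ is the median and the density is at least $L$ on $[\theta-r,\theta+r]$. Take $\hat\theta_n$ to be a sample median.
\item The Bernoulli distributions, with $\theta(P)=P(\{1\})/L$. Take $\hat\theta_n(x)=\#\{i:x_i=1\}/(Ln)$.
\end{enumerate}
\end{example}

\subsection{Background}

Our lower bounds use the coupling method of \cite{ASZ}, in the following form. This lemma and all later ones are proved in the Appendix.

\begin{lemma}\label{lem:coupling}
Let $0\le\delta\leq\varepsilon\alpha$. For $b=0,1$, let the law of $X^b$ be a mixture of products $P^n$ with $P\in\cP$ and $\theta(P)=\theta_b$. If $\E[\dist(X^0,X^1)]\leq k/4$, then $R_n(\cP)\geq|\theta_1-\theta_0|/2$.
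\end{lemma}

Our upper bounds use two published results. The first is the Fock space identity \cite{LP}. Let $\Pi$ be a Poisson process with finite intensity measure $\mu$, let $G$ be a bounded function of point configurations, and write $\nabla_xG(z)=G(z+\delta_x)-G(z)$. Then
\begin{equation}\label{eq:fock}
\E[G(\Pi)^2]=\sum_{d\geq0}\frac1{d!}\int\big(\E[\nabla_{x_1}\cdots\nabla_{x_d}G(\Pi)]\big)^2\,d\mu^d .
\end{equation}
The second is the contraction inequality (\cite[proof of Theorem 4.12]{LT}; see also \cite[Theorem 11.6]{BLM}). If $T\subset\R^n$ is bounded, $\xi_1,\dots,\xi_n$ are independent uniform signs and $\tau>0$, then
\begin{equation}\label{eq:contr}
\E\exp\Big(\tau\sup_{v\in T}\sum_i\xi_i[v_i]_a\Big)\leq\E\exp\Big(\tau\sup_{v\in T}\sum_i\xi_iv_i\Big).
\end{equation}

\section{Lower bounds}

\begin{theorem}\label{thm:lower}
There are a GE-robust model $\cP_{\GE}$ and a TV-robust model $\cP_{\TV}$, depending only on $L$, such that for all $\varepsilon\le1$, $\alpha\le1/30$, $0\leq\delta\leq\varepsilon\alpha$ and $n\geq k$,
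$$R_n(\cP_{\GE})\geq\frac1{100L}\sqrt{\frac kn},\qquad R_n(\cP_{\TV})\geq\frac1{100L}\,\frac{k^{1/4}}{\sqrt n}.$$
In both models every $P$ has finite support and $\theta(P)$ is its unique median.
\end{theorem}

In these models the parameter can be read only with a key. The key can be checked against the bulk of the sample, so contamination cannot forge it. In $\cP_{\GE}$ the key appears in rare observations, which gross errors cannot remove. A perturbation in total variation can remove them, so in $\cP_{\TV}$ the key is split into two shares in many different ways. A matching pair of shares then appears by the birthday effect. In both cases few observations give access to the key, and a private estimator cannot rely on them.

Rare observations that identify a distribution were used in \cite{BBKL}, and the deletion of collisions in \cite{BV}. A factor $\varepsilon^{-1/2}$ in the sample size also occurs in private uniformity testing \cite{ASZ}. The splitting of the key is standard additive secret sharing.

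\begin{proof}
A distribution is specified by integers $M,D\geq1$, a bit $b\in\{0,1\}$, a number $\gamma\in(0,1/20]$, a key $w\in\mathbb A^D$, where $\mathbb A=\mathbb Z/(8D)\mathbb Z$, and masks $a_1,\dots,a_{M^2}\in\mathbb A^D$. A \emph{record} is $Z=(M,D,S,V)$, where $S$ and $V$ are independent and distributed as follows.
\begin{itemize}
\item If $b=0$, then $V$ is uniform on $\mathbb A$. If $b=1$, then $V=w_U$ with $U$ uniform on $\{1,\dots,D\}$.
\item In $\cP_{\GE}$, $S=w$ with probability $1/M$, and $S$ is blank otherwise.
\item In $\cP_{\TV}$, $S$ is uniform over the $2M^2$ shares $(j,0,a_j)$ and $(j,1,w-a_j)$, $1\le j\leq M^2$.
\end{itemize}
Let $\tau_M=1/(16L\sqrt M)$. There are countably many possible records, and we code them by distinct integers larger than $1+1/L$. An observation equals $b\tau_M$ with probability $\gamma$. Otherwise it is the code of $Z$ multiplied by a uniform sign. Its unique median is $\theta=b\tau_M$. Each model consists of all distributions of the corresponding form.

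The non-private estimator rounds each $|x_i|$ to the nearest integer and decodes it. Values that are not codes reveal and confirm nothing. A triple $(M',D',w')$ is \emph{revealed} if the first $\lceil n/2\rceil$ records with label $(M',D')$ aside, that is, among the first $\lceil n/2\rceil$ observations those whose record starts with $(M',D')$, include one with $S=w'$, or two with shares $(j,0,u)$ and $(j,1,w'-u)$. A record \emph{confirms} the triple if it starts with $(M',D')$ and its $V$ is an entry of $w'$. A revealed triple is \emph{accepted} if more than half of the last $\lfloor n/2\rfloor$ observations confirm it. All accepted triples have the same $M'$. The estimator returns $\tau_{M'}$ if some triple is accepted, and $0$ otherwise.

\begin{lemma}\label{lem:decode}
With this estimator, $\cP_{\GE}$ is GE-robust and $\cP_{\TV}$ is TV-robust.
\end{lemma}

\begin{lemma}\label{lem:hide}
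Fix $M,D,\gamma$. Let $X^b$ be a sample of size $n$ with bit $b$ and with uniformly random key and masks. There is a coupling with $\E[\dist(X^0,X^1)]\leq e_M+n^2/D+\gamma n$, where $e_M=n/M$ in $\cP_{\GE}$ and $e_M=n^2/(4M^2)$ in $\cP_{\TV}$.
\end{lemma}

Take $M=\lceil8n/k\rceil\leq9n/k$ in $\cP_{\GE}$ and $M=\lceil2n/\sqrt k\rceil\leq3n/\sqrt k$ in $\cP_{\TV}$. Then $e_M\leq k/8$. For $D$ large and $\gamma$ small, Lemma \ref{lem:coupling} gives $R_n\geq\tau_M/2=1/(32L\sqrt M)$, and both bounds follow.
\end{proof}

\section{Upper bounds}

\subsection{From contaminated distributions to deleted observations}

In this subsection $k$ and $\ell$ are free parameters. For a Borel function $\phi:\R^s\to[0,1]$ and a finite collection $y$ of points, let $U_\phi(y)$ be the average of $\phi$ over all ordered $s$-tuples drawn from $y$ without replacement. Set $U_\phi(y)=0$ if $y$ has fewer than $s$ points.

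\begin{theorem}\label{thm:del}
There is a universal constant $c\in(0,1)$ with the following property. Let $s\geq1$ and $k\geq2$ be integers, $1\leq\ell\leq k$ and $0\leq\eta\leq1$. Suppose that $\int\phi\,dQ^s\leq1/10$ for all $Q\in\mathcal N^{\TV}_\eta(P)$, and that one of the following holds:
\begin{enumerate}
\item[(a)] $sk\leq cn$;
\item[(b)] $s(\ell+\sqrt k)\leq cn$ and $k^{5/4}\leq c\eta n$;
\item[(c)] $s(\ell+\sqrt k\log(2k))\leq cn$ and $k\leq c\eta n$.
\end{enumerate}
Let $X\sim P^n$. Then, with probability at least $1-e^{-\ell}$, $U_\phi(X_{-K})<1/2$ for all $K$ with $|K|=k$.
\end{theorem}

Case (a) is the usual subsampling bound. The new cases are (b) and (c). Their proof first approximates a subsample of $X_{-K}$ by a mixture of iid samples. This step uses the conditioning argument known as correlation rounding \cite{Mon,RT}, which was applied to adversaries in \cite{BV} and to finite de Finetti theorems in \cite{BGK}. It only places the components of the mixture within about $\sqrt{k/n}$ of $P$, and a bias of this size would bring back the loss $\varepsilon^{-1/2}$. The rest of the proof shows that the components can be moved much closer to $P$ without much decreasing the expectation of $\phi$.

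\begin{proof}
We take $c$ as small as needed, and $C$ denotes universal constants that do not depend on $c$. In all three cases $s,k\leq cn$. Write $\rho=s/n$ and $\psi(u)=u\log u-u+1$.

Suppose that with probability more than $e^{-\ell}$ some set $K$ of size $k$ has $U_\phi(X_{-K})\geq1/2$. On this event, let $K$ be the first such set. Let $\sigma$ be an independent uniform permutation, and let $Y_1,\dots,Y_{n-k}$ be the sequence $X_{\sigma(1)},\dots,X_{\sigma(n)}$ with the indices in $K$ removed. Write $\PP^*$ and $\E^*$ for probability and expectation conditional on the event. Then $\PP^*\leq e^\ell\PP$, the sequence $Y$ is exchangeable under $\PP^*$, and $\E^*\phi(Y_1,\dots,Y_s)\geq1/2$.

\begin{lemma}\label{lem:pin}
Under $\PP^*$, the Kullback--Leibler divergence of the law of $(Y_1,\dots,Y_s)$ from $P^s$ is at most $15\rho k$. Moreover, there is $j\leq n/4$ such that the conditional $P$-density $q$ of $Y_{j+1}$, given the $\sigma$-field $\cF$ generated by $Y_1,\dots,Y_j$, satisfies
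$$\E^*\int\psi(q)\,dP\leq\frac{15k}n,\qquad\E^*\int\phi\,d(qP)^s\geq\frac12-8\rho\sqrt k .$$
\end{lemma}

In case (a), the first statement and Pinsker's inequality give $1/2\leq1/10+\sqrt{15c/2}$, a contradiction. Assume from now on that (a) fails and that (b) or (c) holds. Then $\eta>0$ and $\rho\sqrt k\leq c$. Set
$$\Lambda=10sP,\qquad\langle f,g\rangle=\int fg\,d\Lambda,\qquad\kappa=15000\,\rho k,\qquad\lambda=\frac1{10s\eta}.$$
For small $c$,
\begin{equation}\label{eq:small}
c\leq\kappa\leq15000\,c\sqrt k\le\sqrt k,\qquad\rho(\ell+\kappa)\leq c,\qquad\lambda\kappa=\frac{1500k}{\eta n}\leq1500c .
\end{equation}

For a $\Lambda$-integrable $p\geq0$, let $\Pi_p$ be a Poisson process with intensity $p\Lambda$, and define
$$F(p)=\E[U_\phi(\Pi_p)],\qquad g_p(x)=\E[\nabla_xU_\phi(\Pi_p)].$$
If $Q_p$ is the distribution proportional to $pP$, then $F(p)=\PP[\Pi_p\text{ has at least }s\text{ points}]\int\phi\,dQ_p^s$. For $p=q$ the first factor is at least $7/8$, by Chebyshev's inequality. Let $\cR=\{p\geq0:\int\psi(p)\,d\Lambda\leq\kappa\}$. By Lemma \ref{lem:pin} and Markov's inequality,
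\begin{equation}\label{eq:big}
\E^*F(q)\geq0.4,\qquad\PP^*[q\notin\cR]\leq0.01 .
\end{equation}

We will contradict \eqref{eq:big}. Let $\mathcal B(q)$ be the set of Borel functions $p$ such that $p(x)$ lies between $1$ and $q(x)$ for every $x$. If $q\in\cR$, then $\mathcal B(q)\subseteq\cR$. The next lemma is where robustness enters: it allows the gradient $g_p$ of $F$ to be truncated.

\begin{lemma}\label{lem:round}
If $q\in\cR$, then $F(q)\leq\frac1{10}+\sup_{p\in\mathcal B(q)}\langle[g_p]_\lambda,q-1\rangle$.
\end{lemma}

The truncated gradients are close to a class of functions over which the sample is uniformly representative of $P$. Write $Ph=\int h\,dP$, let $I_0=\{\sigma(j+1),\dots,\sigma(n)\}$, and define
$$\GG(h)=\frac{10s}{n-k-j}\sum_{i\in I_0}\big(h(X_i)-Ph\big).$$

\begin{lemma}\label{lem:approx}
There are nonrandom functions $h_p$, $p\in\cR$, with $|h_p|\leq\lambda$, such that
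\begin{enumerate}
\item[(i)] $\int_{\{p\geq1/2\}}([g_p]_\lambda-h_p)^2\,d\Lambda\leq Cc/\kappa$ for all $p\in\cR$;
\item[(ii)] $\E^*\sup_{p\in\cR_0}\GG(h_p)_+\leq C\sqrt c$ for every countable $\cR_0\subseteq\cR$.
\end{enumerate}
\end{lemma}

We have $|u-1|\leq5\psi(u)$ when $|u-1|\geq1/2$, and $(u-1)^2\leq3\psi(u)$ when $|u-1|\leq1/2$. Let $q\in\cR$ and $p\in\mathcal B(q)$, so that $\{q\geq1/2\}\subseteq\{p\geq1/2\}$. Splitting according to the size of $|q-1|$, and using (i) and the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:err}
\big|\langle[g_p]_\lambda-h_p,q-1\rangle\big|\leq10\lambda\kappa+\sqrt{3\kappa\cdot Cc/\kappa}\leq C\sqrt c .
\end{equation}

Next, let $I$ be the set of original indices of $Y_{j+1},\dots,Y_{n-k}$. Then $I\subseteq I_0$ and $|I_0\setminus I|=k$. Given $X$ and the indices of $Y_1,\dots,Y_j$, the index of $Y_{j+1}$ is uniform on $I$. Hence, for each fixed $h$ with $|h|\leq\lambda$, almost surely
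\begin{equation}\label{eq:link}
\langle h,q-1\rangle=\E^*\Big[\frac{10s}{n-k-j}\sum_{i\in I}(h(X_i)-Ph)\,\Big|\,\cF\Big]\leq\E^*[\GG(h)\mid\cF]+40\lambda\rho k .
\end{equation}
The last term is at most $\lambda\kappa\le Cc$.

Choose a countable $\cR_0$ such that $\{h_p\}_{p\in\cR_0}$ is dense in $\{h_p\}_{p\in\cR}$ for the $L^1(P)$ norm. Since these functions are uniformly bounded, $\langle h_p,q-1\rangle$ has the same supremum over $\cR_0$ as over $\cR$. By Lemma \ref{lem:round}, \eqref{eq:err} and \eqref{eq:link}, on the event $\{q\in\cR\}$,
$$F(q)\leq\frac1{10}+C\sqrt c+\E^*\Big[\sup_{p\in\cR_0}\GG(h_p)_+\,\Big|\,\cF\Big].$$
Since $F\leq1$, (ii) gives $\E^*F(q)\leq0.11+C\sqrt c$. For small $c$ this contradicts \eqref{eq:big}.
\end{proof}

\subsection{The private estimator}

Define $\Delta_{\GE}(k,\ell)=\sqrt{k/n}$ and
$$\Delta_{\TV}(k,\ell)=\min\Bigg\{\sqrt{\frac{\ell+\sqrt k}n}+\frac{k^{5/4}}n,\ \ \sqrt{\frac{\ell+\sqrt k\log(2k)}n}+\frac kn\Bigg\}.$$
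For $k\geq2$, both are nondecreasing in each argument and satisfy $\Delta_\star(uk,u\ell)\leq u^2\Delta_\star(k,\ell)$ for $u\geq1$.

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ with the following property. Let $\star\in\{\GE,\TV\}$, $\varepsilon\le1$, $0<\delta\leq\alpha\le1/30$ and $\ell'=\log(1/\delta)$. Assume that $C\Delta_\star(\ell'/\varepsilon,\ell')\leq Lr$. Then every $\star$-robust model satisfies
$$R_n(\cP)\leq\frac CL\,\Delta_\star(k,\ell),\qquad\text{where }\ell=\log(1/\alpha),\ k=\ell/\varepsilon .$$
\end{theorem}

No bound on $|\theta|$ is assumed. The condition on the sample size holds in both cases once $n\geq C'\log(1/\delta)/(\varepsilon L^2r^2)$, for a universal $C'$. The case $\star=\GE$ is the subsample-and-aggregate rate and uses Definition \ref{def:robust} only with $\eta=0$.

Given Theorem \ref{thm:del}, the construction combines known ideas: the exponential mechanism \cite{MT}, inverse sensitivity scores \cite{AD,AUZ,HKMN}, scores based on deletions \cite{FDY}, and a restriction of the set of candidates \cite{BGSUZ}.

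\begin{proof}
We use Theorem \ref{thm:del} through the following lemma, where $C_0=4/c$.

\begin{lemma}\label{lem:T}
Let $\bar k\geq2$ be an integer, $1\leq\bar\ell\leq\bar k$, and $\bar t=C_0\Delta_\star(\bar k,\bar\ell)/L\leq r$. There is a Borel map $T:\R^{n-\bar k}\to\R$ such that for all $P\in\cP$, with probability at least $1-e^{-\bar\ell}$, $|T(X_{-K})-\theta(P)|\leq\bar t$ for all $K$ of size $\bar k$.
\end{lemma}

Let $J\geq0$ be the smallest integer with $2^J\ell\geq\ell'$. For $0\le j\leq J$, set
$$k_j=2^{j+1}\lceil20k\rceil,\qquad\ell_j=2^{j+1}\ell,\qquad t_j=C_0\Delta_\star(k_j,\ell_j)/L .$$
Then $t_0\leq t_j\leq4^jt_0$ and $t_0\leq42^2C_0\Delta_\star(k,\ell)/L$. Also $k_J\leq84\ell'/\varepsilon$ and $\ell_J\leq4\ell'$, so $t_J\leq r$ if $C$ is large enough. Let $T_j$ be given by Lemma \ref{lem:T} for $(k_j,\ell_j)$.

For $v\in t_0\mathbb Z$, let $d(x,v)$ be the smallest size of a set $I\subseteq\{1,\dots,n\}$ such that
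$$|T_j(x_{-K})-v|\leq2t_j\quad\text{for all }j\leq J\text{ and all }K\supseteq I\text{ with }|K|=k_j .$$
Changing one coordinate of $x$ changes $d(x,v)$ by at most $1$, since that index can be added to $I$. By taking a set $K$ that contains the optimal sets for both $v$ and $v'$, we also see that
\begin{equation}\label{eq:close}
d(x,v)+d(x,v')\leq k_j\quad\Longrightarrow\quad|v-v'|\leq4t_j .
\end{equation}
The estimator $\tilde\theta(x)$ is drawn from $t_0\mathbb Z\cup\{\perp\}$ with probabilities proportional to
$$W_x(v)=e^{-\varepsilon d(x,v)/2}\,\mathbf 1\{d(x,v)\leq k_J/2\},\qquad W_x(\perp)=W_\perp:=e^{-\varepsilon k_J/8}.$$
By \eqref{eq:close}, at most $9\cdot4^J$ grid points have positive weight. Let $Z_x\geq W_\perp$ be the total weight.

\emph{Privacy.} Let $\dist(x,x')\leq1$ and $\zeta=9\cdot4^Je^{-\varepsilon k_J/8}$. We have $W_x(v)\leq e^{\varepsilon/2}W_{x'}(v)$ unless $d(x,v)=k_J/2$, and these exceptional points have total weight at most $\zeta W_\perp$. Hence $W_x(B)\leq e^{\varepsilon/2}W_{x'}(B)+\zeta W_\perp$ for every $B$. By symmetry, $Z_{x'}\leq(e^{\varepsilon/2}+\zeta)Z_x$. Therefore
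$$\PP[\tilde\theta(x)\in B]\leq e^{\varepsilon/2}(e^{\varepsilon/2}+\zeta)\PP[\tilde\theta(x')\in B]+\zeta\leq e^\varepsilon\PP[\tilde\theta(x')\in B]+3\zeta .$$
Let $y=2^J\ell$, so that $y\geq3\cdot2^J$ and $\varepsilon k_J\geq40y$. Then $3\zeta\leq3y^2e^{-5y}\leq e^{-y}\leq\delta$.

\emph{Accuracy.} Let $v_0$ be a grid point nearest to $\theta(P)$. By Lemma \ref{lem:T}, $d(X,v_0)=0$ with probability at least $1-\sum_je^{-\ell_j}\geq1-\alpha/2$. In that case $Z_X\geq1$, and by \eqref{eq:close} every $v$ with $|v-v_0|>4t_j$ has $d(X,v)>k_j$. In particular, points farther than $4t_J$ from $v_0$ have no weight. The total weight of $\perp$ and of the points with $|v-v_0|>4t_0$ is thus at most
$$e^{-5\ell}+\sum_{j\geq0}9\cdot4^{j+1}e^{-20\cdot2^j\ell}\leq\alpha/2 .$$
So the error is at most $5t_0$ with probability at least $1-\alpha$.
\end{proof}

\section{Discussion of the worst-case rates}

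Let $R_n^\star$ be the supremum of $R_n(\cP)$ over all $\star$-robust models. We write $\lesssim$ and $\asymp$ for relations that hold up to universal constants.

\begin{corollary}\label{cor}
Let $\varepsilon\le1$, $\alpha\le1/30$, $0<\delta\leq\varepsilon\alpha$ and $n\geq C'\log(1/\delta)/(\varepsilon L^2r^2)$, where $C'$ is a large enough universal constant. Then
$$R_n^{\GE}\asymp\frac1L\sqrt{\frac\ell{\varepsilon n}},\qquad\text{and}\qquad R_n^{\TV}\asymp\frac1L\bigg(\sqrt{\frac\ell n}+\frac{(\ell/\varepsilon)^{1/4}}{\sqrt n}\bigg)\quad\text{if }\varepsilon\geq\frac\ell{\sqrt n}.$$
Without the last restriction on $\varepsilon$,
$$\sqrt{\frac\ell n}+\frac{k^{1/4}}{\sqrt n}+\frac kn\ \lesssim\ L\,R_n^{\TV}\ \lesssim\ \sqrt{\frac\ell n}+\frac{k^{1/4}\sqrt{\log(2k)}}{\sqrt n}+\frac kn .$$
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem \ref{thm:upper}, since $k^{5/4}/n\leq k^{1/4}/\sqrt n$ when $k\leq\sqrt n$. We have $k\leq n$, so Theorem \ref{thm:lower} gives the lower bounds $\sqrt{k/n}$ and $k^{1/4}/\sqrt n$.

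The two other terms are classical and come from the Bernoulli model of Example \ref{ex}. Lemma \ref{lem:coupling}, with success probabilities $\frac12$ and $\frac12+\frac k{4n}$, gives $LR_n\geq k/(8n)$. For success probabilities $\frac12+\frac14\sqrt{\ell/n}$ and $\frac12$, the divergence between the samples is at most $\ell/4$. By the Bretagnolle--Huber inequality, the two errors of any test then sum to at least $\frac12e^{-\ell/4}>2\alpha$. Hence $LR_n\geq\frac18\sqrt{\ell/n}$.
\end{proof}

For fixed $\varepsilon$ and $\alpha$, the term $(\ell/\varepsilon)^{1/4}/\sqrt n$ has the same order in $n$ as the sub-Gaussian term. This is why \eqref{eq:AB} fails for $\cP_{\TV}$. However, it grows more slowly in $\ell$. Under the conditions of Corollary \ref{cor} and for $\varepsilon\geq\ell/\sqrt n$, the worst-case ratio of the private error to $L^{-1}\sqrt{\ell/n}$ is of order
$$\varepsilon^{-1/2}\quad\text{for GE-robust models},\qquad1+(\varepsilon\ell)^{-1/4}\quad\text{for TV-robust models}.$$
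In this range, all TV-robust parameters have private sub-Gaussian deviations with a universal constant exactly when $\varepsilon\log(1/\alpha)\gtrsim1$.

\section{Conclusion}

We have measured how far the private sub-Gaussian bound of \cite{AB} extends from the median to other robust parameters. In the worst case, robustness to gross errors gives no improvement over subsample-and-aggregate. At fixed confidence and for $\varepsilon\gtrsim n^{-1/2}$, robustness in total variation reduces the loss from $\varepsilon^{-1/2}$ to $\varepsilon^{-1/4}$, and no further.

We have not removed the factor $\sqrt{\log(2k)}$ when $\varepsilon<\ell/\sqrt n$. Our hard distributions are artificial, and their observations take many bits to write down. It would be interesting to know whether the loss $\varepsilon^{-1/4}$ can occur when Definition \ref{def:robust} holds with $\cP$ equal to the set of all distributions.

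\appendix
\section*{Appendix: proofs of the lemmas}

\subsection*{Proof of Lemma \ref{lem:coupling}}

Suppose that a private $\tilde\theta$ achieves an error $t<|\theta_1-\theta_0|/2$, and let $\chi(x)=\PP[|\tilde\theta(x)-\theta_1|\leq t]$. Then $\E[\chi(X^0)+1-\chi(X^1)]\leq2\alpha$.

If $\dist(x^0,x^1)=d$, applying the definition of privacy $d$ times gives $\chi(x^1)\leq e^{d\varepsilon}(\chi(x^0)+\delta/\varepsilon)$. Hence $\chi(x^0)+1-\chi(x^1)\geq e^{-d\varepsilon}-\delta/\varepsilon$. By Markov's inequality, $\dist(X^0,X^1)\leq k/2$ with probability at least $1/2$. So $2\alpha\geq(\sqrt\alpha-\alpha)/2$, which is false for $\alpha\leq1/30$. \qed

\subsection*{Proof of Lemma \ref{lem:decode}}

Let $n,\beta,\eta,t,P,Q$ be as in Definition \ref{def:robust}, and let $u=\log(2/\beta)>\log2$. Since $Lt\leq1/20$, we have $\eta\leq1/20$ and $n\geq400u\geq277$. Let $P_Z$ be the law of the record $Z$, and let $Q_Z$ be the law of a decoded observation under $Q$. Then $\TV(P_Z,Q_Z)\leq\eta+\gamma\leq1/8$. In the gross-error case we also have $Q_Z\geq\frac78P_Z$.

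Call a triple $(M',D',w')$ \emph{false} if $b=0$ or $(M',D')\neq(M,D)$. A record confirms a given false triple with probability at most $1/8$ under $P_Z$, and hence at most $1/4$ under $Q_Z$. If $b=1$, it confirms the true triple $(M,D,w)$ with $Q_Z$-probability at least $7/8$. Condition on the first $\lceil n/2\rceil$ observations, which reveal fewer than $n^2$ triples. By Hoeffding's inequality, outside an event of probability at most
$$n^2e^{-\lfloor n/2\rfloor/8}\leq n^2e^{-n/20}\leq e^{-n/400}\leq\beta/2,$$
no false triple is accepted, and the true triple is accepted if $b=1$ and it is revealed. The estimate is then exact if $b=0$. If $b=1$, it lies in $\{0,\tau_M\}$ and is exact when the true triple is revealed.

This finishes the proof if $\tau_M\leq t$. Otherwise $n/(64M)\geq4u$. Since $3e^{-4u}\leq\beta/2$, it is enough to show that the true triple fails to be revealed with probability at most $3e^{-n/(64M)}$.

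In $\cP_{\GE}$ this probability is at most $(1-\frac7{8M})^{n/2}$, which is small enough.

In $\cP_{\TV}$, each of the $2M^2$ shares, taken together with the label $(M,D)$, has $P_Z$-probability $1/(2M^2)$. At most $M^2/2$ of them can have $Q_Z$-probability below $1/(4M^2)$. So for at least $M^2/2$ indices $j$, both shares have $Q_Z$-probability at least $1/(4M^2)$. In a sample of Poisson size with mean $4M$, these shares appear independently, each with probability at least $1-e^{-1/M}\geq1/(2M)$. The probability that no pair is complete is then at most $(1-\frac1{4M^2})^{M^2/2}\leq e^{-1/8}$.

Let $n_1=\lceil n/2\rceil$. A sample of Poisson size with mean $n_1$ contains $\lfloor n_1/(4M)\rfloor$ independent samples of the above kind. Its size is at most $n_1$ with probability at least $1/2$, and the failure probability is nonincreasing in the sample size. So the failure probability for $n_1$ observations is at most $2e^{-\lfloor n_1/(4M)\rfloor/8}\leq3e^{-n/(64M)}$. \qed

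\subsection*{Proof of Lemma \ref{lem:hide}}

Generate the records of $X^1$ from a uniform key $w$ and uniform masks $a_j$, with $V^1_i=w_{U_i}$. The \emph{type} of a record is the indicator that $S$ is not blank in $\cP_{\GE}$, and the first two entries of its share in $\cP_{\TV}$.

For $X^0$, keep the same types and draw an independent uniform key $w'$. Let $V^0_i=V^1_i$ if $U_i\notin\{U_1,\dots,U_{i-1}\}$, and let $V_i^0$ be a fresh uniform element of $\mathbb A$ otherwise. The $V^0_i$ are iid uniform and independent of $w'$ and of the types. In $\cP_{\TV}$, use the masks
$$a'_j=\begin{cases}a_j&\text{if the type $(j,0)$ occurs in the sample},\\ a_j+w'-w&\text{otherwise}.\end{cases}$$
Given $w$, $w'$, the types and the $V_i^0$, these masks are iid uniform. Hence $(w',a')$, the types and $(V_i^0)_{i\le n}$ are mutually independent, and the new records have the required law. Use the same signs in both samples, and the same positions for the observations equal to $b\tau_M$.

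The two samples can differ at these last positions, whose expected number is $\gamma n$. They can differ at repeated values of $U_i$, whose expected number is at most $n^2/D$. They can also differ in $S$. In $\cP_{\GE}$ this requires $S$ not to be blank, which happens $n/M$ times on average. In $\cP_{\TV}$ it requires a record of type $(j,1)$ such that the type $(j,0)$ also occurs. The expected number of such records is at most $\frac n2\cdot\frac n{2M^2}$. \qed

\subsection*{Proof of Lemma \ref{lem:pin}}

Let $m=\lfloor n/2\rfloor$. Given $X$, the vector $(Y_1,\dots,Y_m)$ is uniform over the ordered $m$-tuples that avoid $K$. Counting all tuples instead, and using $\PP^*\leq e^\ell\PP$, we see that its law has a density with respect to $P^m$ bounded by
$$e^\ell\prod_{i=0}^{m-1}\frac{n-i}{n-k-i}\leq e^{\ell+4km/n}\leq e^{3k}.$$

For $i<m$, let $q_i$ be the conditional density of $Y_{i+1}$ given $Y_1,\dots,Y_i$, and let $A_i=\E^*\int\psi(q_i)\,dP=\E^*\log q_i(Y_{i+1})$. The chain rule gives $\sum_{i<m}A_i\leq3k$. By exchangeability and the convexity of $\psi$, the sequence $A_i$ is nondecreasing. So $A_i\leq15k/n$ for $i\leq n/4$. Summing over $i<s$ gives the first statement.

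The interval $[0,n/4]$ contains at least $n/(8s)$ consecutive blocks of length $s$. Hence there is $j$ with $j+s\leq n/4$ and $A_{j+s}-A_j\leq120ks/n^2$. By exchangeability, $\E^*\log q_j(Y_{j+i+1})=A_j$ for $0\le i<s$. The expected divergence of the conditional law of $(Y_{j+1},\dots,Y_{j+s})$ given $\cF$ from $(q_jP)^s$ is therefore
$$\sum_{i=0}^{s-1}\E^*\log\frac{q_{j+i}(Y_{j+i+1})}{q_j(Y_{j+i+1})}=\sum_{i=0}^{s-1}(A_{j+i}-A_j)\leq120\rho^2k .$$
By Pinsker's and Jensen's inequalities, the expected total variation distance is at most $8\rho\sqrt k$. Since $\E^*\phi(Y_{j+1},\dots,Y_{j+s})\geq1/2$, the lemma follows with $q=q_j$. \qed

\subsection*{Proof of Lemma \ref{lem:round}}

Let $\|\cdot\|_1$ be the norm of $L^1(\Lambda)$. We first claim that for all integrable $p\geq0$,
\begin{equation}\label{eq:pen}
F(p)-\lambda\|p-1\|_1\leq1/10 .
\end{equation}
If $\int|p-1|\,dP>\eta$, then $\lambda\|p-1\|_1>1\geq F(p)$. If $p=0$, then $F(p)=0$. Otherwise $\TV(Q_p,P)\leq\int|p-1|\,dP\leq\eta$, so $F(p)\leq\int\phi\,dQ_p^s\leq1/10$.

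Next, differentiate the series $F(p)=e^{-\|p\|_1}\sum_d\frac1{d!}\int U_\phi\,d(p\Lambda)^d$ along a segment of nonnegative functions. The derivative at $p$ in the direction $v$ is $\langle g_p,v\rangle$. Also $|g_p-g_{p'}|\leq2\|p-p'\|_1$ pointwise, because $\Pi_p$ and $\Pi_{p'}$ can be coupled to differ with probability at most $\|p-p'\|_1$. Hence
\begin{equation}\label{eq:taylor}
|F(p')-F(p)-\langle g_p,p'-p\rangle|\leq\|p'-p\|_1^2 .
\end{equation}

Let $\Gamma$ be the supremum in the statement, and fix an integer $m\geq1$. We move from $q$ towards $1$ in $m$ steps, and at each step we leave in place the points where moving would be too costly. Set $p_0=q$ and, for $0\le i<m$,
$$B_i=\{g_{p_i}\,\mathrm{sign}(q-1)>\lambda\},\qquad p_{i+1}=p_i-\frac1m(q-1)\mathbf 1_{B_i^c}.$$
All the $p_i$ belong to $\mathcal B(q)$, and $\|p_m-1\|_1=\frac1m\sum_{i<m}\int_{B_i}|q-1|\,d\Lambda$. On $B_i^c$ we have $g_{p_i}(q-1)\leq[g_{p_i}]_\lambda(q-1)$. On $B_i$ we have $[g_{p_i}]_\lambda(q-1)=\lambda|q-1|$. By \eqref{eq:taylor},
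$$F(p_i)-F(p_{i+1})\leq\frac1m\Big(\Gamma-\lambda\int_{B_i}|q-1|\,d\Lambda\Big)+\frac{\|q-1\|_1^2}{m^2}.$$
Summing over $i$ gives $F(q)\leq F(p_m)-\lambda\|p_m-1\|_1+\Gamma+\|q-1\|_1^2/m$. Apply \eqref{eq:pen} and let $m\to\infty$. \qed

\subsection*{Proof of Lemma \ref{lem:approx}}

\emph{Step 1: the gradients are averages over one family of functions.} For a point configuration $z$, let $z'$ keep each point of $z$ independently with probability $1/2$. Define $f_z(x)=\E[\nabla_xU_\phi(z')]$, where the expectation is over the thinning only. Then $|f_z|\leq1$, and $f_z$ does not depend on $p$. Let $\nu_p$ be the law of a Poisson process with intensity $2p\Lambda$. For $p\in\cR$,
\begin{equation}\label{eq:rep}
g_p=\int f_z\,\nu_p(dz),\qquad\KL(\nu_p\|\nu_1)=2\int\psi(p)\,d\Lambda\leq2\kappa,\qquad\Lambda(p<1/2)\leq7\kappa .
\end{equation}
The last bound holds because $\psi\geq1/7$ on $[0,1/2]$.

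Let $\omega_d$ be the $d$-th term of \eqref{eq:fock} for $G=U_\phi$ and $\mu=p\Lambda$. Then $\sum_{d\geq1}\omega_d=\mathrm{Var}(U_\phi(\Pi_p))\leq1/4$. A point added to $z$ survives the thinning with probability $1/2$. So, for the function $G(z)=f_z(x)$,
$$\int\nabla_{x_1}\cdots\nabla_{x_d}G\,d\nu_p=2^{-d}\,\E[\nabla_{x_1}\cdots\nabla_{x_d}\nabla_xU_\phi(\Pi_p)].$$
Apply \eqref{eq:fock} to this function with $\mu=2p\Lambda$, and integrate in $x$ against $p\Lambda$. This gives
$$\iint f_z^2\,p\,d\Lambda\,\nu_p(dz)=\sum_{d\geq0}(d+1)2^{-d}\omega_{d+1}\leq\frac14 .$$
In particular,
\begin{equation}\label{eq:var}
\int\!\!\int_{\{p\geq1/2\}}f_z^2\,d\Lambda\,\nu_p(dz)\leq\frac12 .
\end{equation}

\emph{Step 2: a maximal inequality.} Let $(u_z)$ be a jointly measurable family of functions on $\R$, indexed by a probability space with law $\pi$, such that $|u_z|\leq B$. Fix $a\in(0,\infty]$. Let $\mathcal H$ be a countable set of functions of the form $[\int u_z\,\nu(dz)]_a$, where $\KL(\nu\|\pi)\leq A$ and $\iint u_z^2\,d\Lambda\,\nu(dz)\leq V$. We claim that
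\begin{equation}\label{eq:max}
\E^*\sup_{h\in\mathcal H}\GG(h)_+\leq\frac{40\rho(\ell+A)}\tau+8\tau V\qquad\text{for }0<\tau\leq\frac1{2B}.
\end{equation}

Let $\Sigma=\sup_{h\in\mathcal H}\sum_{i\in I_0}(h(X_i)-Ph)$. Under $\PP$ the variables $(X_i)_{i\in I_0}$ are iid with law $P$. Symmetrization and \eqref{eq:contr} give
$$\E e^{\tau\Sigma}\leq\E\exp\Big(\sup_\nu\int2\tau\sum_{i\in I_0}\xi_iu_z(X_i)\,\nu(dz)\Big),$$
where $\nu$ ranges over the measures defining $\mathcal H$. Let $\Xi(z)=2\tau\sum_{i\in I_0}\xi_iu_z(X_i)-4\tau^2nPu_z^2$. Since $\cosh y\leq1+y^2$ for $|y|\leq1$, we have $\E e^{\Xi(z)}\leq1$ for every $z$. The Donsker--Varadhan inequality gives $\int\Xi\,d\nu\leq A+\log\int e^\Xi\,d\pi$. Hence $\E e^{\tau\Sigma}\leq\exp(A+0.4\,\tau^2V/\rho)$.

By Jensen's inequality, $\exp(\tau\E^*\Sigma_+)\leq e^\ell(1+\E e^{\tau\Sigma})$. So $\E^*\Sigma_+\leq(2\ell+A)/\tau+0.4\,\tau V/\rho$. Since $10s/(n-k-j)\leq20\rho$, this proves \eqref{eq:max}.

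\emph{Step 3: case (b).} Let $H=\kappa^{-1/2}$, $u_z=[f_z]_H$ and $h_p=[\int u_z\,\nu_p(dz)]_\lambda$. The difference $|[g_p]_\lambda-h_p|$ is at most $2\lambda$. It is also at most $H^{-1}\int f_z^2\,\nu_p(dz)$, because $|y-[y]_H|\leq y^2/H$. By \eqref{eq:var},
$$\int_{\{p\geq1/2\}}([g_p]_\lambda-h_p)^2\,d\Lambda\leq\lambda\sqrt\kappa .$$
By \eqref{eq:small} and (b), $\lambda\kappa^{3/2}\leq1500k^{5/4}/(\eta n)\leq1500c$. This proves (i).

By \eqref{eq:rep} and \eqref{eq:var}, $\iint u_z^2\,d\Lambda\,\nu_p(dz)\leq\frac12+7\kappa H^2\leq8$. Apply \eqref{eq:max} with $\pi=\nu_1$, $a=\lambda$, $B=1$, $A=2\kappa$, $V=8$ and $\tau=\sqrt c$. Since $\rho(\ell+\kappa)\leq c$, this proves (ii).

\emph{Step 4: case (c).} Here we use chaining. For $z=(z_1,\dots,z_m)$ define
$$u^{(m)}_z=\Big[\frac1m\sum_{i=1}^mf_{z_i}\Big]_\lambda,\qquad h^{(m)}_p=\int u_z^{(m)}\,\nu_p^m(dz).$$
Truncation is $1$-Lipschitz, so \eqref{eq:rep} and \eqref{eq:var} give
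\begin{equation}\label{eq:mc}
\int\!\!\int_{\{p\geq1/2\}}\big(u_z^{(m)}-[g_p]_\lambda\big)^2\,d\Lambda\,\nu_p^m(dz)\leq\frac1{2m}.
\end{equation}
Since $\kappa\geq c$, there is an integer power of two $m_*\ge1$ in $[\kappa/c,2\kappa/c]$. Set $h_p=h_p^{(m_*)}$. Then (i) follows from \eqref{eq:mc} and Jensen's inequality. By \eqref{eq:small}, for small $c$,
$$\lambda m_*\leq3000,\qquad\lambda^2\kappa\leq1/m_*,\qquad m_*\leq30000\sqrt k .$$

Write $h_p=h_p^{(1)}+\sum_m(h_p^{(2m)}-h_p^{(m)})$, where $m$ runs over the powers of two with $1\le m<m_*$. Since $\GG$ is linear, we may apply \eqref{eq:max}, with $a=\infty$, to each term separately.

For $h_p^{(1)}$ we can take $B=1$, $A=2\kappa$ and $V=\frac12+7\lambda^2\kappa\leq8$. As in Step 3, it contributes at most $C\sqrt c$.

For the term of index $m$, use the family $u^{(2m)}_{(z_1,\dots,z_{2m})}-u^{(m)}_{(z_1,\dots,z_m)}$ with $\pi=\nu_1^{2m}$. We can take $B=2\min(1,\lambda)$ and $A=4m\kappa$. By \eqref{eq:mc} and \eqref{eq:rep}, its second moment is at most $\frac3{2m}+28\lambda^2\kappa$, so we can take $V=16/m$. Choose $\tau=\sqrt{\rho m(\ell+m\kappa)}$. This is allowed for small $c$, because
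$$B\tau\leq2\sqrt{\lambda m}\sqrt{\rho\ell}+2\lambda m\sqrt{\rho\kappa}\leq C\sqrt c .$$
The term then contributes at most $C(\sqrt{\rho\ell/m}+\sqrt{\rho\kappa})$. There are at most $C\log(2k)$ terms, and $\sqrt{\rho\kappa}\leq C\rho\sqrt k$. Their total is at most $C\sqrt{\rho\ell}+C\rho\sqrt k\log(2k)$, which is at most $C\sqrt c$ by (c). This proves (ii). \qed

\subsection*{Proof of Lemma \ref{lem:T}}

Write $\Delta=\Delta_\star(\bar k,\bar\ell)$, so that $\Delta\leq c/4$. If $\star=\GE$, let $(N,\eta)=(\bar k,0)$. If $\star=\TV$, let
$$(N,\eta)=\Big(\bar\ell+\sqrt{\bar k},\ \frac{\bar k^{5/4}}{cn}\Big)\quad\text{or}\quad(N,\eta)=\Big(\bar\ell+\sqrt{\bar k}\log(2\bar k),\ \frac{\bar k}{cn}\Big),$$
according to which term attains the minimum in $\Delta_{\TV}$. Then $N/n\leq\Delta^2\leq c$ and $\eta\leq\Delta/c\leq1$.

Let $s=\lfloor cn/N\rfloor\geq cn/(2N)$. The corresponding condition (a), (b) or (c) of Theorem \ref{thm:del} holds, and
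$$\sqrt{\frac{\log20}s}+\eta\leq\Big(\sqrt{\frac6c}+\frac1c\Big)\Delta\leq L\bar t\leq Lr .$$
By Definition \ref{def:robust} with $\beta=1/10$, the function $\phi=\mathbf 1\{|\hat\theta_s-\theta(P)|>\bar t\}$ satisfies the hypothesis of Theorem \ref{thm:del}.

Let $T(y)$ be the lower median of the values of $\hat\theta_s$ over all ordered $s$-tuples drawn from $y$ without replacement. This map does not depend on $P$. If $U_\phi(y)<1/2$, then more than half of these values are within $\bar t$ of $\theta(P)$, and so is $T(y)$. The lemma now follows from Theorem \ref{thm:del}. \qed

\end{document}
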